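# Sharp Limits on the Evidence for a Fixed-Rate Yule Tree in Phylogenetic Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phylogenetic latent space model of Pavone, Durante and Ryder replaces the independent Gaussian features of the classical latent distance model by a Brownian motion on an unknown tree. Its consistency theory lets the number $M$ of networks grow. We study a growing number $V$ of nodes, with $M$ and the latent dimension $K$ fixed. The tree is a randomly labelled Yule tree with fixed birth rate $b$, conditioned on height one and $V$ leaves. For fixed intercept and scale, we determine the order of the Kullback–Leibler divergence between the two models. With $d=MK$ and $\beta=b/(1-e^{-b})$, it is bounded for $d=1$, asymptotic to $\beta^2\log\log V$ for $d=2$, and asymptotic to $\beta^2\log V$ for $d=3$. It has order $\log^3V$ for $d=4$ and $V^{(d-4)/(d-2)}$ for $d\ge5$. The upper bounds hold for every translation-invariant edge model. For $d\ge2$ and the logistic distance model, they are attained by tests that observe only the networks. We deduce the growth of the Bayes factor and a limit on the predictive gain from modelling the tree.

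## 1 Introduction

In the latent distance model of Hoff et al. (2002), nodes receive independent Gaussian positions and nearby nodes are more likely to be joined. Pavone et al. (2025) generate the positions by a Brownian motion along a tree with a Yule prior. Their model, PHYLNET, reduces to the classical one when the tree is a star. They prove identifiability of the tree, and posterior consistency as the number $M$ of networks grows. They also report more accurate edge probabilities than under the classical model, and observe that the posterior concentrates poorly when $M=1$.

This raises the question of how much a large number $V$ of nodes can make up for a small $M$. We consider the most basic task, which is to establish that there is a tree at all. The relevant quantity is the Kullback–Leibler divergence between the laws of the networks under the two models. It is the expected log Bayes factor, it limits every test, and it equals the total gain in logarithmic score when edges are predicted one at a time.

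Suppose that the tree is a Yule tree with fixed rate $b$, conditioned on height one and $V$ leaves. Fix $M$, the latent dimension $K$, the intercept and the scale, and put $\beta=b/(1-e^{-b})$. We prove that, as $V\to\infty$, the divergence behaves as follows.

| $d=MK$ | Divergence |
|---|---|
| $1$ | $O(1)$ |
| $2$ | $(\beta^2+o(1))\log\log V$ |
| $3$ | $(\beta^2+o(1))\log V$ |
| $4$ | $\asymp\log^3V$ |
| $\ge5$ | $\asymp V^{(d-4)/(d-2)}$ |

Pavone et al. (2025) use $K=3$ in their experiments. In that dimension, the $V(V-1)/2$ dyads of a single network hold only logarithmic evidence for the tree. For $d=2,3$, all of this evidence is carried, to first order, by the positions of a vanishing fraction of peripheral nodes. For $d\ge5$, counting very close pairs gives the right order.

Work on Gaussian tree models has largely concerned recovery from a growing number of features (e.g., Mossel et al., 2013; Gray et al., 2023). The closest detection results known to us concern hidden permutations. Elimelech and Huleihel (2023) test for a hidden matching between Gaussian samples with a common correlation, and their test in fixed dimension counts close pairs. Han and Niles-Weed (2024) bound the divergence between a randomly permuted product measure and its i.i.d. counterpart. These results do not cover a tree, whose leaves have correlations at every scale up to one. Our positions are also unobserved. We know of no earlier determination of the rates above, even for observed positions.

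Several ingredients are borrowed. One Jensen step follows soft-covering arguments in information theory (e.g., Hou and Kramer, 2013). The test for $d\le4$ is a weighted chi-square test in the tradition of Ingster and Suslina (2003). Its variance is controlled by the method of Chatterjee (2009) and Nourdin et al. (2009). Common-neighbour counts are an established way to recover latent geometry (e.g., Huang et al., 2024).

Section 2 defines the models and states the bounds. Section 3 treats Bayes factors and prediction, and Section 4 lists open questions. Proofs are in the Supplementary Material.

## 2 Evidence for the Tree

### 2.1 A brief introduction to the tree prior

Let $\Upsilon$ be a binary tree whose root splits at time $0$ and whose $V$ labelled leaves lie at time $1$. Write $t_{vu}$ for the time of the last common ancestor of $v$ and $u$, with $t_{vv}=1$.

Throughout, $g$ is a fixed, continuous, strictly positive probability density on $[0,1]$, and $\beta=g(1)$. The prior $\pi_V$ has density proportional to $\prod_i g(t_i)$, where $t_i$ ranges over the $V-2$ non-root branching times. The reference measure is counting measure on labelled topologies times Lebesgue measure on compatible times.

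This prior is a coalescent point process (Gernhard, 2008; Lambert and Stadler, 2013). To sample it, set a uniformly chosen one of $T_1,\dots,T_{V-1}$ to zero and draw the others independently from $g$. Put
$$t_{vu}=\min\{T_v,\dots,T_{u-1}\},\qquad v<u, \tag{1}$$
and relabel the leaves uniformly. The two descriptions agree because each labelled tree has $2^{V-1}$ planar embeddings.

The density of a Yule tree is proportional to $b^{V-2}e^{-b\cdot\text{length}}$. Conditioning it on height one and $V$ leaves therefore gives
$$g(t)=\frac{be^{bt}}{e^b-1},\qquad \beta=\frac{b}{1-e^{-b}}. \tag{2}$$

**Remark 1.** *Pavone et al. (2025) fix the height and the number of leaves and keep $b$ as a parameter. We read their prior as (2). Growing an unconditioned Yule tree and rescaling its height gives a different prior, free of $b$, which our results do not cover.*

### 2.2 Model formulation

Let $d=MK$. Given $\Upsilon$, let $X_1,\dots,X_V\in\mathbb R^d$ be jointly Gaussian and centred, with $\operatorname{Cov}(X_v,X_u)=t_{vu}\mathbf I_d$. Split $X_v$ into blocks $X_v^{(1)},\dots,X_v^{(M)}\in\mathbb R^K$. Given $X$, the undirected edges are independent, with
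$$y^{(m)}_{vu}\sim\mathrm{Bern}(\theta_{vu}^{(m)}),\qquad \operatorname{logit}\theta^{(m)}_{vu}=a-\sigma|X^{(m)}_v-X^{(m)}_u|. \tag{3}$$
This is PHYLNET in standardized coordinates, since its centring parameters cancel in (3).

Put $\vartheta=(a,\log\sigma)\in\mathbb R^2$. Let $P_{g,\vartheta}$ be the law of the networks when $\Upsilon\sim\pi_V$. Let $Q_\vartheta$ be their law when the $X_v$ are independent standard Gaussian vectors. All limits are taken as $V\to\infty$ with $M$ and $K$ fixed. Write $L=\log V$ and
$$I_V=\begin{cases}1,&d=1,\\ \log L,&d=2,\\ L,&d=3,\\ L^3,&d=4,\\ V^{(d-4)/(d-2)},&d\ge5.\end{cases}$$

### 2.3 Upper bounds on the evidence

**Theorem 2.** *There is a constant $C=C(d,g)$ such that, for all large $V$,*
$$\sup_\vartheta \mathrm{KL}(P_{g,\vartheta}\,\|\,Q_\vartheta)\le C I_V .$$
*For $d=2,3$, the constant can be replaced by $\beta^2+o(1)$. The same bounds hold if, in both models, (3) is replaced by any observation law that is unchanged when a common vector is added to all the $X_v$. This law may depend on $V$.*

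Weighted edges, other link functions and exact knowledge of all distances therefore cannot improve these rates.

### 2.4 Tests that attain the bounds

To attain the bounds, we first recover the positions. The procedure below may abstain, which allows it to be valid under every classical model.

**Lemma 3.** *Let $d\ge2$, let $\Theta\subset\mathbb R^2$ be compact, and let $L^2V^{-1/2}\le\eta\le V^{-1/(2d)}$. There is a randomized procedure that, given the networks, either abstains or returns $\hat X\in(\mathbb R^d)^V$. It can be coupled with an array $X'$ that has the same law as $X$ given the tree, so that the following holds.*

*Call $\hat X$ accurate if*
$$|\hat X_v-X'_v|\le e^{C|z|}\eta$$
*for every $v$ and every $z\in\{\hat X_v,X_v'\}$ with $\min_i|z_i|\ge1$ and $|z|\le2\sqrt L$. Under $P_{g,\vartheta}$ with $\vartheta\in\Theta$, an accurate estimate is returned with probability tending to one. Under $Q_\vartheta$, uniformly over $\vartheta\in\mathbb R^2$, an inaccurate estimate is returned with probability at most $e^{-cV\eta^2}$ for large $V$. The constants $c,C>0$ depend only on $M,K,\Theta$.*

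**Theorem 4.** *Let $d\ge2$ and $\beta_0>0$, and let $\Theta\subset\mathbb R^2$ be compact. There are $c>0$ and randomized tests based on the networks such that*
$$\sup_{\vartheta\in\mathbb R^2}Q_\vartheta(\text{reject})\le e^{-cI_V}\quad\text{for large }V,$$
*while $P_{g,\vartheta}(\text{reject})\to1$ whenever $g(1)\ge\beta_0$ and $\vartheta\in\Theta$. For $d=2,3$, any $c<\beta_0^2$ can be achieved.*

Together, the two theorems give the table in Section 1.

**Corollary 5.** *Fix $g$ and $\vartheta$. Then $\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta)\sim\beta^2I_V$ for $d=2,3$, and $\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta)\asymp I_V$ for $d\ge4$. For $d=1$, every sequence of tests with size tending to zero has power tending to zero. Thus the two laws can be distinguished with vanishing error if and only if $MK\ge2$.*

## 3 Consequences for Bayesian Inference

### 3.1 Bayes factors

Give $\vartheta$ the same proper prior in both models. In the phylogenetic model, use (2) with an independent proper prior on $b\in(0,\infty)$. Neither prior depends on $V$. This allows the Gaussian and inverse-Gamma priors of Pavone et al. (2025), as well as point masses. Let $\mathrm{BF}$ be the Bayes factor in favour of the phylogenetic model.

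**Proposition 6.** *Draw $b$, $\vartheta$ and the networks from the phylogenetic model. For $d=2,3$,*
$$\frac{\log \mathrm{BF}}{I_V}\longrightarrow\Big(\frac{b}{1-e^{-b}}\Big)^2\quad\text{in probability}.$$
*For every $d$, this ratio is bounded in probability. For $d\ge4$, it exceeds a positive constant with probability tending to one.*

For a single network, the Bayes factor is thus $(\log V)^{\beta^2+o_P(1)}$ when $K=2$ and $V^{\beta^2+o_P(1)}$ when $K=3$.

### 3.2 Borrowing of information across nodes

List the $MV(V-1)/2$ dyads in any fixed order, and let $\theta_i$ be the true edge probability of the $i$th. Let $p_i$ and $q_i$ be its posterior means given the preceding dyads, under $P_{g,\vartheta}$ and $Q_\vartheta$ respectively.

**Proposition 7.** *Under $P_{g,\vartheta}$, for large $V$,*
$$0\le\sum_i\big\{\mathbb E(q_i-\theta_i)^2-\mathbb E(p_i-\theta_i)^2\big\}\le C(d,g)\,I_V .$$

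Since $p_i$ is the Bayes rule, no sequential method gains more. For one network with $K=3$, the average gain per dyad is $O(V^{-2}\log V)$.

## 4 Conclusions

Under the conditioned Yule prior with fixed rate, additional nodes give at most polylogarithmic evidence for the tree unless $MK\ge5$. With $K=3$, a second network raises the evidence from order $\log V$ to order $\sqrt V$. This is compatible with the model comparisons and applications of Pavone et al. (2025), which have $MK\ge30$.

Our results are asymptotic and average over the tree prior. We have not determined the leading constants for $d\ge4$, and we make no claim about the running time of the procedure in Lemma 3. Birth rates that grow with $V$ also lie outside our analysis.

---

# Supplementary Material

## S1 Proofs

Throughout, $V$ is large and $\gamma^{-1}\le g\le\gamma$. Constants $c,C$ do not depend on $V$ or on running indices and arguments. We write $G,G'$ for independent standard Gaussian vectors, $\phi_s$ for the density of $\mathrm N(0,s\mathbf I)$, and $\phi=\phi_1$.

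We use the Gaussian Poincaré and concentration inequalities. For a function $F$ of standard Gaussian noise, these give $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ and $\mathbb P(|F-\mathbb EF|>y)\le2e^{-y^2/(2\operatorname{Lip}(F)^2)}$.

Let $H_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite polynomials. They satisfy $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$ and $|H_\alpha(z)|\le e^{|z|^2/4}$ (Indritz, 1961). By Mehler's formula,
$$\mathcal M_t(z,z')=\sum_\alpha t^{|\alpha|}H_\alpha(z)H_\alpha(z')$$
is the density, relative to $\phi\otimes\phi$, of two standard Gaussian vectors with cross-covariance $t\mathbf I$. The diagonal $\mathcal M_t=\mathcal M_t(z,z)$ is increasing and convex in $t$, with $\mathcal M_0=1$ and $\mathcal M_0'=|z|^2$. Explicitly,
$$\phi(z)\mathcal M_{1-r}=\{2\pi r(2-r)\}^{-d/2}e^{-r|z|^2/(4-2r)}. \tag{S.1}$$
Differentiating once, and twice when $r\ge1/2$, gives
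$$\phi\,\mathcal M'_{1-r}\le Cr^{-1-d/2}e^{-r|z|^2/8},\qquad \phi\,(\mathcal M'_{1-r}-\mathcal M'_0)\le C(1-r)r^{-1-d/2}e^{-r|z|^2/8}. \tag{S.2}$$

We begin with two lemmas on the tree. Regard $\Upsilon$ as a metric tree with length measure $\ell$, and let $t_x$ be the time of a point $x$. Put
$$W=\int g(t_x)\,\ell(dx),\qquad D=\max_v\sum_ut_{vu}.$$
The matrix $(t_{vu})$ has operator norm at most $D$.

**Lemma S1.** *Under $\pi_V$:*

*(a) $\mathbb E\,\#\{(v,u):v\ne u,\ t_{vu}>s\}\le CV(1-s)/s$ for $0<s<1$;*

*(b) $W-2$ is a sum of $V-2$ independent uniform variables on $[0,1]$;*

*(c) $D\le CL^2$ with probability at least $1-V^{-2}$.*

*Proof.* By (1), the expectation in (a) is at most $2V\sum_{j\ge1}(\int_s^1g)^j$. For (b), the two root lineages contribute $2$, and a split at time $T_i$ adds $\int_{T_i}^1g$, which is uniform. For (c), the minimum of $j$ consecutive $T_i$ exceeds $4\gamma L/j$ with probability at most $V^{-4}$. Take a union bound over these windows and sum over $j$. ∎

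Let $\tau(x,x')$ be the time of the last common point of the paths from the root to $x$ and $x'$. Let $B$ be the Brownian motion on $\Upsilon$, with covariance $\tau\mathbf I_d$, so that $X_v=B(v)$.

Obtain $\Upsilon^-$ by deleting leaf $V$ and its terminal branch, keeping the root. Let $\nu$ be the probability measure on $\Upsilon^-$ proportional to $g(t_x)\ell(dx)$. Let $E_0$ be the event that leaf $V$ is a child of the root. By (1), $\mathbb P(E_0)=2/\{V(V-1)\}$.

For $0\le n<V$, let $\mathcal G_n$ be generated by $\Upsilon^-$, the values of $B$ on $\Upsilon^-$ up to time $1/2$, and $X_1,\dots,X_n$. For $x\in\Upsilon^-$, put $\hat B(x)=\mathbb E[B(x)\mid\mathcal G_n]$. Given $\Upsilon^-$, this is a centred Gaussian process, whose covariance we write as $\hat\tau\mathbf I_d$.

The conditional covariance $\tau-\hat\tau$ is the Green function of the tree killed at the revealed points. It is nonnegative and decreases when more points are revealed. In particular, $0\le\hat\tau\le\tau$.

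**Lemma S2.** *Condition on $E_0^c$. Then $\Upsilon^-$ has density $2W/(V+1)$ with respect to $\pi_{V-1}$, and leaf $V$ is attached at a point with conditional law $\nu$. Given $\Upsilon^-$, draw $x,x'$ independently from $\nu$, and evaluate $\tau$ and $\hat\tau$ at $(x,x')$.*

*(a) The density of $t_x$ is bounded, and*
$$\mathbb P(\tau>s,\ t_x\in dt)\le C\min\Big\{1,\frac{1-s}{Vs}\Big\}\mathbf 1\{t>s\}\,dt.$$
*Hence $\mathbb P(\tau>s)\le C(1-s)^2/(Vs)$.*

*(b) For every $\varepsilon>0$ there is $r_0>0$ such that, for large $V$, all $r\le r_0$ and all $n<V$,*
$$\mathbb P(\hat\tau>1-r)\le(2\beta^2n/V+\varepsilon)\,r^2/V .$$

*Proof.* By the product form of $\pi_V$, the joint law of $\Upsilon^-$ and the attachment point is proportional to $\pi_{V-1}(d\Upsilon^-)g(t_x)\ell(dx)$. Under $\pi_{V-1}$, the mean of $W$ is $(V+1)/2$. This proves the first assertion and bounds the density of $t_x$ by $2\gamma$.

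Cut the tree at time $s$, and let $n_1,n_2,\dots$ be the numbers of leaves in the resulting subtrees. The event $\tau>s$ requires $x$ and $x'$ to lie in the same subtree. Therefore
$$\mathbb P(\tau>s,\ t_x\in dt)\le\frac{2\gamma^2(1-s)}{V+1}\,\mathbb E_{\pi_{V-1}}\Big[\frac1W\sum_jn_j^2\Big]dt.$$
The sum is at most $V^2$, and its mean is at most $CV/s$ by Lemma S1(a). Also $W\ge2$ always, and $W\ge V/4$ outside an event of probability $e^{-cV}$. This proves (a).

For (b), take $r\le1/4$ and put
$$\mathcal A=\iint\mathbf 1\{\hat\tau>1-r\}\,g(t_x)g(t_{x'})\,\ell(dx)\ell(dx').$$
Since $\mathcal A\le\gamma^2V^2r^2$, concentration of $W$ gives, uniformly in $r$ and $n$,
$$\mathbb P(\hat\tau>1-r)\le(4+o(1))V^{-2}\,\mathbb E_{\pi_{V-1}}\mathcal A+o(r^2/V).$$
Cut at time $1-r$. By Lemma S1(a), subtrees with at least two leaves contribute $O(Vr^3)$ to $\mathbb E\mathcal A$. Single leaves whose terminal branch is shorter than $\sqrt r$ contribute $O(Vr^{5/2})$.

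It remains to consider $x,x'$ at distances $s,s'\le r$ from a leaf whose terminal branch has length at least $\sqrt r$. If the position of this leaf is not revealed, then $\hat\tau\le1-\sqrt r$, so there is no contribution. If it is revealed, $\tau-\hat\tau$ is at least the Brownian bridge covariance on the last $\sqrt r$ of the branch. That covariance is at least $(1-\sqrt r)\min(s,s')$. Since $\tau=1-\max(s,s')$, we obtain
$$1-\hat\tau\ge(1-\sqrt r)(s+s').$$
Each of the at most $n$ such leaves thus contributes at most $(\beta^2/2+o(1))r^2$ as $r\to0$. ∎

### Proof of Theorem 2

*Step 1: reduction to the prediction of one leaf.* Let $x^\circ$ be the ancestor of $x$ at time $\min(t_x,1/2)$, and let $\nu_*$ be the analogue of $\nu$ on the full tree. With $G$ independent of everything else, define a random centre
$$\mu=\int B(x^\circ)\,\nu_*(dx)+V^{-1/2}G.$$
By translation invariance, independent $\mathrm N(\mu,\mathbf I)$ positions generate $Q_\vartheta$ for every value of $\mu$. Given $\mu$, the $X_v$ are exchangeable. Convexity, data processing and the chain rule therefore give
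$$\begin{aligned}\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta)&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(X\mid\mu)\,\|\,\mathrm N(\mu,\mathbf I)^{\otimes V}\big)\\&\le\sum_{n=0}^{V-1}\mathbb E\,\mathrm{KL}\big(\mathcal L(X_V\mid\mathcal G_n,\mu)\,\|\,\mathrm N(\mu,\mathbf I)\big).\end{aligned}$$
The observation law plays no further role.

Let $f_n$ be the density of $X_V$ given $\mathcal G_n$, and let $m_n$ be its mean. With MI denoting mutual information, the $n$th summand equals
$$\mathbb E\,\mathrm{KL}(f_n\|\mathrm N(m_n,\mathbf I))+\mathrm{MI}(X_V;\mu\mid\mathcal G_n)+\tfrac12\mathbb E\big(|X_V-\mu|^2-|X_V-m_n|^2\big). \tag{S.3}$$

Write $\mu=\mu^-+\Delta+V^{-1/2}G$, where $\mu^-=\int B(x^\circ)\nu(dx)$ is $\mathcal G_n$-measurable. The deleted branch has $\nu_*$-mass at most $1/W$, so $\mathbb E|\Delta|^2\le C/V^2$. Comparing the conditional law of $\mu$ with $\mathrm N(\mu^-,\mathbf I/V)$ bounds the mutual information by $V\mathbb E|\Delta|^2/2\le C/V$.

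The last term of (S.3) equals $\frac12\mathbb E|\mu-m_n|^2-\mathbb E[(X_V-m_n)\cdot\Delta]$. Off $E_0$, the vector $m_n-\mu^-$ is the conditional expectation of $\int\{B(x)-B(x^\circ)\}\nu(dx)$. Hence, by Lemma S2(a),
$$\mathbb E|m_n-\mu^-|^2\le d\,\mathbb P(\tau>1/2)+d\,\mathbb P(E_0)\le C/V.$$
So this term is also $O(1/V)$.

On $E_0$ we have $f_n=\phi$, and the divergence in the first term vanishes. From now on condition on $E_0^c$, and put $e_n(z)=\mathbb E[f_n(z)\log\{f_n(z)/\phi(z)\}]$. We have shown that
$$\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta)\le C+\sum_{n<V}\Big\{\int e_n(z)\,dz-\tfrac12\mathbb E|m_n|^2\Big\}. \tag{S.4}$$

*Step 2: the case $d\ge4$.* By Lemma S2, $f_n=\int k_x\,\nu(dx)$, where $k_x(z)=\phi_{1-\hat\tau(x,x)}(z-\hat B(x))$. Add independent Gaussian noise to $\hat B(x)$ and $\hat B(x')$ to make them standard. The resulting vectors have cross-covariance $\hat\tau\mathbf I$. Thus, given $\Upsilon^-$,
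$$\mathbb Ek_x=\phi,\qquad\mathbb E[k_xk_{x'}]=\phi^2\mathcal M_{\hat\tau},\qquad\mathbb E[k_x\hat B(x')]=\phi\,\hat\tau z. \tag{S.5}$$
Apply Jensen's inequality under the probability measure tilted by $k_x/\phi$, and then conditionally on $t_x$. Since $\hat\tau\le\tau$, this gives
$$e_n(z)\le\phi(z)\,\mathbb E\log\mathbb E[\mathcal M_\tau\mid t_x]. \tag{S.6}$$
As $\tau\le t_x$, (S.1) yields $e_n\le C(1+|z|^2)\phi$. In every dimension, the region $|z|^2>2(1+\varepsilon)L$ therefore contributes at most $o(1)$ to (S.4), for any fixed $\varepsilon>0$.

Write $\mathcal M_\tau=1+\int_0^\tau\mathcal M_s'\,ds$, and let $q$ be the density of $t_x$. For $d\ge4$, Lemma S2(a) and (S.2) give
$$q(1-r)\,\mathbb E[\mathcal M_\tau-1\mid t_x=1-r]\le C\,\frac{Le^{-|z|^2/16}+r^{1-d/2}}{\varrho},\qquad\varrho=V\phi(z).$$
The density $q$ is bounded, and $q\log(1+y/q)$ increases with $q$ for $y\ge0$. Hence (S.6) implies
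$$Ve_n(z)\le CLe^{-|z|^2/16}+C\varrho\int_0^1\log(1+r^{1-d/2}/\varrho)\,dr.$$
The first term integrates to $O(L)$. For $d=4$, the second is at most $C\{1+\log(1+\varrho)\}\le CL$, and its integral over $|z|^2\le4L$ is $O(L^3)$. For $d\ge5$, extend the integral in $r$ to infinity and rescale. The second term is then at most $C\varrho^{(d-4)/(d-2)}$, whose integral is $O(I_V)$.

*Step 3: a quadratic bound for $d\le3$.* Write $y=f_n/\phi-1=m_n\cdot z+h$. By (S.5), $\mathbb Ey=0$, the remainder $h$ is uncorrelated with $m_n$, and
$$\mathbb Eh^2=\mathbb E\big[\mathcal M_{\hat\tau}-1-\hat\tau|z|^2\big]=\int_0^1(\mathcal M_s'-\mathcal M_0')\,\mathbb P(\hat\tau>s)\,ds. \tag{S.7}$$
Lemma S2(a) and (S.2) give
$$\phi\,\mathbb Eh^2\le\frac CV\int_0^1r^{1-d/2}e^{-r|z|^2/8}\,dr\le\frac CV(1+|z|)^{d-4}. \tag{S.8}$$
Given $\Upsilon^-$, the vector $m_n$ is centred Gaussian with coordinate variance $\iint\hat\tau\,d\nu\,d\nu$. Thus $\mathbb E|m_n|^3\le C\mathbb E\tau^{3/2}\le C/V$.

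For $y\ge-1$ we have $(1+y)\log(1+y)-y\le y^2/2+y_-^3/2$, where $y_-$ is the negative part. For $0<\delta\le1$,
$$y_-^3\le\mathbf 1\{y<-\delta\}+4|m_n\cdot z|^3+4\delta h^2.$$
It follows that
$$e_n\le\phi\Big\{\tfrac12\mathbb E(m_n\cdot z)^2+2\mathbb E|m_n\cdot z|^3+(\tfrac12+2\delta)\mathbb Eh^2+\mathbb P(y<-\delta)\Big\}. \tag{S.9}$$
The integral of the first term is absorbed by the negative term in (S.4). The second contributes $O(1)$ to (S.4). When $\delta=1$, the fourth vanishes.

Taking $\delta=1$ and using (S.8) proves the theorem for $d=1$. For $d=2,3$ and $\varepsilon\le1/2$, the same choice bounds the contribution of $|z|\le1$ by $O(1)$. It bounds that of the shell $2(1-\varepsilon)L\le|z|^2\le2(1+\varepsilon)L$ by $C\varepsilon I_V$.

*Step 4: the constant for $d=2,3$.* Let $1\le|z|^2\le2(1-\varepsilon)L$ and take $\delta=\varepsilon$. We first show that
$$\mathbb P(y<-\varepsilon)=O(V^{-2}). \tag{S.10}$$
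By Lemmas S1 and S2, we may fix a tree $\Upsilon^-$ with $W\ge V/4$ and $D\le CL^2$. Put
$$F=\int_{\{t_x\le1-1/L\}}\phi_{1-t_x}(z-B(x))\,\nu(dx).$$
Then $f_n(z)\ge\mathbb E[F\mid\mathcal G_n]$ and $\mathbb EF=(1-O(1/L))\phi(z)$.

Covering the tree by its root-to-leaf paths gives $\sup_x\int\tau(x,x')\nu(dx')\le D/W$. Also $|\nabla\phi_s|^2\le Cs^{-1-d/2}\phi_s$. The squared gradient of $F$ with respect to the white noise driving $B$ is therefore at most
$$\frac DW\int_{\{t_x\le1-1/L\}}|\nabla\phi_{1-t_x}(z-B(x))|^2\,\nu(dx)\le\frac{L^C}VF.$$
So $\sqrt F$ has squared Lipschitz constant, and hence variance, at most $L^C/V$. Since $\phi(z)\ge cV^{\varepsilon-1}$, we get $(\mathbb E\sqrt F)^2=(1-o(1))\phi(z)$. Gaussian concentration now gives $\mathbb P\{F<(1-\varepsilon/2)\phi\}\le V^{-2}$. Markov's and Jensen's inequalities bound $\mathbb P(y<-\varepsilon)$ by $(2/\varepsilon)\mathbb E(1-\varepsilon/2-F/\phi)_+$. This proves (S.10).

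Define
$$\omega(z)=\int_0^\infty r(4\pi r)^{-d/2}e^{-r|z|^2/4}\,dr=\begin{cases}1/(\pi|z|^2),&d=2,\\1/(4\pi|z|),&d=3.\end{cases} \tag{S.11}$$
For small $r_0$, integration by parts and (S.1) give
$$\int_0^{r_0}r^2\phi\,\mathcal M'_{1-r}\,dr\le2\int_0^{r_0}r\phi\,\mathcal M_{1-r}\,dr\le2(1+\varepsilon)\omega(z).$$
In (S.7), use Lemma S2(b) for $s\ge1-r_0$ and Lemma S2(a) otherwise. We obtain
$$V\phi\,\mathbb Eh^2\le(4\beta^2n/V+C\varepsilon)\,\omega(z)+Ce^{-r_0|z|^2/8}.$$
Finally, $\int_{1\le|z|^2\le2L}\omega\sim I_V$ and $\sum_{n<V}n/V^2\le1/2$. By (S.9), the right side of (S.4) is at most $(\beta^2+C\varepsilon+o(1))I_V$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 3

We treat each network separately and write $x_v\in\mathbb R^K$ for its positions. Put $p_\vartheta(x)=\operatorname{expit}(a-\sigma|x|)$ and
$$\delta_\vartheta(x)=\mathbb Ep_\vartheta(x-G),\qquad\kappa_\vartheta(x,x')=\mathbb E[p_\vartheta(x-G)p_\vartheta(x'-G)].$$
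Let $V\hat\delta_v$ be the degree of $v$, and let $V\hat\kappa_{vu}$ be the number of common neighbours of $v\ne u$.

*Step 1: concentration.* Consider the event on which the following hold.

- For all $v\ne u$, $|\hat\delta_v-\delta_\vartheta(x_v)|\le\eta$ and $|\hat\kappa_{vu}-\kappa_\vartheta(x_v,x_u)|\le\eta$.
- For all $s\in[0,1]$, the average of $(\delta_\vartheta(x_v)-s)_+$ is within $\eta$ of its mean.
- For each $i\le K$, some node lies within $1/(2K)$ of $2e_i$. We call these $K$ nodes anchors.

Under $Q_\vartheta$, Hoeffding's inequality and a grid in $s$ bound the failure probability by $e^{-cV\eta^2}$, uniformly in $\vartheta$. For the first condition, it is applied given $x_v$ or $(x_v,x_u)$.

Under $P_{g,\vartheta}$, Hoeffding's inequality controls the edge noise given the positions. Given the tree, the average of a $C$-Lipschitz function of the positions is a $C\sqrt{D/V}$-Lipschitz function of standard Gaussian noise. Apply Gaussian concentration to $p_\vartheta(x-\cdot)$, to $p_\vartheta(x-\cdot)p_\vartheta(x'-\cdot)$, to $(\delta_\vartheta-s)_+$, and to bump functions at $2e_i$. Use nets of mesh $1/V$ for $s$ and for $|x|,|x'|\le V$. The failure probability is at most $V^Ce^{-cV\eta^2/D}+o(1)$, which tends to zero by Lemma S1(c).

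We work on this event from now on.

*Step 2: monotonicity.* Reflection in $\{y_1=0\}$ gives
$$-\partial_\rho\delta_\vartheta(\rho e_1)=\int_{y_1>0}|\partial_1p_\vartheta(y)|\,\phi(\rho e_1-y)(1-e^{-2\rho y_1})\,dy.$$
Thus $\delta_\vartheta$ decreases with the norm. For $\vartheta$ in a compact set and $R\ge1$, restricting to $|y-\rho e_1|\le1/4$ bounds the integral below by $e^{-CR}$ for $\rho\in[1/2,R+1]$.

Next, let $F_1,F_2$ be nondecreasing, let $e,e'$ be unit vectors, and let $U$ be uniform on the unit sphere. Then $\mathbb EF_1(e\cdot U)F_2(e'\cdot U)$ is nondecreasing in $e\cdot e'$. Indeed, suppose $e\cdot e'>e\cdot e''$, and let $\bar U$ be the image of $U$ under the reflection exchanging $e'$ and $e''$. The difference of the two expectations is
$$\tfrac12\mathbb E\big[\{F_1(e\cdot U)-F_1(e\cdot\bar U)\}\{F_2(e'\cdot U)-F_2(e''\cdot U)\}\big],$$
and both factors have the sign of $(e'-e'')\cdot U$. If $F_1',F_2'\ge s$, splitting off the linear parts shows that the slope in $e\cdot e'$ is at least $s^2/K$.

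Apply this to $\kappa_\vartheta$, conditionally on $|G|$. When $|G|\in[1,2]$ and $|x|,|x'|\in[1/2,R+1]$, we can take $s=e^{-CR}$. At such fixed norms, $\kappa_\vartheta(x,x')$ therefore increases with the cosine between $x$ and $x'$, with slope at least $e^{-CR}$.

*Step 3: the parameters.* For $\alpha\in[0,1]$, define $r_\alpha$ by $\mathbb P(|G|\le r_\alpha)=\alpha$. Since $\delta_\vartheta$ decreases with the norm,
$$F_\vartheta(\alpha):=\mathbb E[\delta_\vartheta(G);\,|G|\le r_\alpha]=\min_{0\le s\le1}\{\alpha s+\mathbb E(\delta_\vartheta(G)-s)_+\}.$$
We claim that
$$\|F_{\vartheta'}-F_{\vartheta''}\|_\infty\ge c\min(1,|\vartheta'-\vartheta''|),\qquad\vartheta'\in\Theta,\ \vartheta''\in\mathbb R^2. \tag{S.12}$$
The linear map $p\mapsto F$ is continuous under bounded pointwise convergence. It is injective on bounded radial functions modulo null sets, because Gaussian convolution is injective.

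Suppose that (S.12) fails along a sequence, with $\vartheta'_j\to\vartheta'$. By Helly's theorem, a subsequence of $p_{\vartheta_j''}$ converges pointwise. Its limit equals $p_{\vartheta'}$ almost everywhere, so $\vartheta_j''\to\vartheta'$. Passing to the limit in difference quotients shows that a nontrivial combination of $\partial_ap_{\vartheta'}$ and $\partial_\sigma p_{\vartheta'}$ vanishes. This is impossible, since $\partial_\sigma p=-|x|\,\partial_ap$.

Define $\hat F$ by the minimum formula, using the empirical distribution of the $\hat\delta_v$. Then $\|\hat F-F_\vartheta\|_\infty\le2\eta$. The procedure chooses $\hat\vartheta\in\Theta$ with $\|\hat F-F_{\hat\vartheta}\|_\infty\le2\eta$, and abstains if none exists. A choice exists if $\vartheta\in\Theta$. Whenever one exists, (S.12) gives $|\hat\vartheta-\vartheta|\le C\eta$, so $\vartheta$ lies in a fixed compact set.

*Step 4: the positions.* Choose points $\hat x_v$ at which $\delta_{\hat\vartheta}$ and $\kappa_{\hat\vartheta}$ match all $\hat\delta_v$ and $\hat\kappa_{vu}$ within $C_0\eta$, and abstain if this is impossible. The true positions qualify when $C_0$ is large. The values of $\delta_\vartheta$ and $\kappa_\vartheta$ at the fitted and true positions then agree within $C\eta$.

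Consider nodes whose true or fitted norm lies in $[1,R]$, where $R\le2\sqrt L$. Note that $e^{CR}\eta\to0$. By Step 2, their true and fitted norms agree within $e^{CR}\eta$. Since $\kappa_\vartheta$ is Lipschitz, Step 2 gives a bound of the same form for their cosines, and hence for their inner products.

The anchors form a well-conditioned basis, and their two Gram matrices agree within $C\eta$. By polar decomposition, an orthogonal matrix $O$ maps each anchor to within $C\eta$ of its fitted position. Taking inner products with the anchors gives $|\hat x_v-Ox_v|\le e^{CR}\eta$ for the nodes above, with the same $O$ for all $R$. Set $O=\mathbf I$ when this construction does not apply.

Finally, draw an independent Haar orthogonal matrix $O'$. Return $O'\hat x_v$ and set $x_v'=O'Ox_v$. The matrix $O'O$ is Haar distributed and independent of the tree and positions. Doing this independently for each network gives an array $X'$ with the required law. ∎

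### Proof of Theorem 4 for $d=2,3,4$

*Step 1: the statistic.* Fix $0<\varepsilon<\min(1/2,\beta_0/8)$. Let $N=L^2$ for $d=2,3$, and $N=V^{\varepsilon'}$ for $d=4$. Exponents in expressions $N^C$ depend only on $d$. Choose a constant $A$ large relative to these exponents. Then choose $\varepsilon'>0$ small enough that $N^A\le V^{\varepsilon/10}$. Put
$$R_0^2=A\log N,\quad R_1^2=2(1-\varepsilon)L,\quad\mathcal R=\{z:R_0\le|z|\le R_1,\ \min_i|z_i|\ge1\}.$$
Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in $\mathcal R$, with first two derivatives bounded by a constant. Take it equal to one at distance at least one from $\mathcal R^c$. Define
$$w_k=\int_0^{1-1/N}t^k\,dt\le\frac1{k+1},\qquad\Phi=\big(w_{|\alpha|}^{1/2}\chi H_\alpha\big)_{|\alpha|\le N^2},$$
$$\xi(X)=V^{-1/2}\sum_v\{\Phi(X_v)-\mathbb E\Phi(G)\},\qquad S(X)=|\xi(X)|^2.$$
The vector $\Phi$ has at most $N^C$ coordinates. It and its first two derivatives are bounded by $N^CU$, where $U=e^{|z|^2/4}\mathbf 1_{\mathcal R}$. This envelope satisfies
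$$\|U\|_\infty\le V^{(1-\varepsilon)/2},\qquad\mathbb EU(G)^2\le CL^{d/2}. \tag{S.13}$$

Let $\Gamma_0=\operatorname{Cov}\Phi(G)$ and $c_\alpha=\mathbb E[\Phi(G)H_\alpha(G)]$. With $\Psi(z,z')=\sum_{|\alpha|\le N^2}w_{|\alpha|}H_\alpha(z)H_\alpha(z')$, put
$$\Lambda=\sum_{|\alpha|\le N^2}w_{|\alpha|}|c_\alpha|^2=\mathbb E[\chi(G)\chi(G')\Psi(G,G')^2].$$
We have
$$\operatorname{tr}\Gamma_0^2\le\Lambda,\qquad\|\Gamma_0\|_{\rm op}\to0,\qquad|c_\alpha|\le N^{C-A/5}\ \text{ for each fixed }\alpha. \tag{S.14}$$
The first bound follows from $\operatorname{tr}\Gamma_0^2\le\mathbb E\{\Phi(G)\cdot\Phi(G')\}^2$ and $\chi\le1$. For the second, note that for every $k$,
$$\|\Gamma_0\|_{\rm op}\le2/k+2\sum_{|\alpha|<k}\mathbb E[\chi^2H_\alpha^2],$$
and that $R_0\to\infty$. The third follows by integrating the envelope.

*Step 2: the size of $\Lambda$.* Removing the restriction $|\alpha|\le N^2$ changes $\Lambda$ by at most $2\sum_{|\alpha|>N^2}w_{|\alpha|}=o(1)$. It replaces $\Psi$ by $\int_0^{1-1/N}\mathcal M_t(z,z')\,dt$.

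As a function of $z'$, the product $\phi(z')\mathcal M_t(z,z')\mathcal M_{t'}(z,z')$ equals $\mathcal M_{tt'}(z,z)$ times a Gaussian density. This density has mean $z(t+t')/(1+tt')$ and coordinate variance at most $1-t^2$.

Restrict $z$ to the set $\mathcal R'$ of points at distance at least two from $\mathcal R^c$. Restrict $s=1-t$ and $s'=1-t'$ to $[1/N,|z|^{-3/2}]$. The Gaussian density then puts mass $1-o(1)$ on $\{\chi=1\}$. By (S.1),
$$\Lambda\ge(1-o(1))\int_{\mathcal R'}\iint\{4\pi(s+s')\}^{-d/2}e^{-(s+s')|z|^2/4}\,ds\,ds'\,dz-o(1).$$
For $d=2,3$, rescaling $s,s'$ by $|z|^2$ shows that the inner integral is uniformly $(1-o(1))\omega(z)$. The coordinate restrictions in $\mathcal R'$ remove a vanishing fraction of each sphere. By (S.11),
$$\Lambda\ge(1-\varepsilon-o(1))I_V\qquad(d=2,3). \tag{S.15}$$
For $d=4$, the range $s,s'\le1/L$ contributes at least $c\log(N/L)\ge cL$ to the inner integral. The volume of $\mathcal R'$ is at least $cL^2$, so $\Lambda\ge cI_V$.

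*Step 3: the phylogenetic model.* Put $\lambda_k=V^{-1}\sum_{v\ne u}t_{vu}^k$. By Mehler's formula,
$$\Gamma:=\operatorname{Cov}(\xi\mid\Upsilon)=\Gamma_0+\sum_{\alpha\ne0}\lambda_{|\alpha|}c_\alpha c_\alpha^\top,\qquad\Gamma_0=\sum_{\alpha\ne0}c_\alpha c_\alpha^\top.$$
Keep only adjacent leaves in (1) and apply the Dvoretzky–Kiefer–Wolfowitz inequality. With probability tending to one,
$$\lambda_k\ge2\int t^kg(t)\,dt-CV^{-1/3}\qquad\text{for all }k\ge1.$$
Since $(k+1)\int t^kg\to\beta\ge\beta_0$, there is a fixed $k_0$ such that $\lambda_k\ge(2\beta_0-\varepsilon)w_k$ for $k_0\le k\le N^2$. By (S.14),
$$\mathbb E[S\mid\Upsilon]\ge\operatorname{tr}\Gamma_0+(2\beta_0-\varepsilon)\Lambda-o(1). \tag{S.16}$$

To bound the variance, fix a tree with $D\le CL^2$. For each coordinate $\Phi_j$, put
$$\zeta_j(z)=\int_0^1\mathbb E\,\nabla\Phi_j\big(tz+\sqrt{1-t^2}\,G\big)\,dt.$$
The Hermite expansion shows that $\Phi_j-\mathbb E\Phi_j=z\cdot\zeta_j-\operatorname{div}\zeta_j$. Gaussian integration by parts then gives, for smooth $F$,
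$$\mathbb E[\xi_jF(\xi)]=\sum_i\mathbb E[\Xi_{ji}\,\partial_iF(\xi)],\qquad\Xi_{ji}=\frac1V\sum_{v,u}t_{vu}\,\zeta_j(X_v)\cdot\nabla\Phi_i(X_u).$$
In particular, $\mathbb E\Xi=\Gamma$.

By Jensen's inequality, the $L^4(\phi)$ norms of $\zeta_j$ and $\nabla\zeta_j$ are at most $N^C\|U\|_4$. The gradient of $\Xi_{ji}$ in any one $X_v$ therefore has $L^2$ norm at most $N^CD\|U\|_4^2/V$. The Poincaré inequality and (S.13) yield
$$\mathbb E\|\Xi-\Gamma\|_F^2\le N^CD^3\|U\|_4^4/V\le N^CV^{-\varepsilon}.$$
Take $F=\xi_j(S-\mathbb ES)$ and sum over $j$. This gives
$$\operatorname{Var}S=\operatorname{Cov}(\operatorname{tr}\Xi,S)+2\mathbb E[\xi^\top\Xi\xi]\le2\|\Gamma\|_F^2+N^CV^{-\varepsilon/2}(\mathbb ES^2)^{1/2}.$$
Since $\mathbb ES\le N^C$, it follows that $\operatorname{Var}S\le3\|\Gamma\|_F^2+o(1)$.

Now $\lambda_1\le D$ and $\lambda_k\le\lambda_2$ for $k\ge2$. So (S.14) gives $\|\Gamma\|_F\le(1+\lambda_2)\sqrt\Lambda+o(1)$. Lemma S1(a) gives $\mathbb E\lambda_2\le C$. As $\Lambda\to\infty$, Chebyshev's inequality and (S.16) show that, with probability tending to one,
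$$S(X)\ge\operatorname{tr}\Gamma_0+(2\beta_0-2\varepsilon)\Lambda. \tag{S.17}$$

*Step 4: the classical model.* Each $\xi_j$ is now a sum of independent centred terms bounded by one, with total variance at most one. By Bernstein's inequality, $|\xi|\le N^C$ outside an event of probability $e^{-cL^4}$.

For $|u|\le N^C$, (S.13) shows that the summands of $u\cdot\xi$ are bounded by one, and that their third absolute moments sum to $o(1)$. Hence $\mathbb Ee^{u\cdot\xi}\le2e^{u^\top\Gamma_0u/2}$.

Let $Z$ be an independent standard Gaussian vector of the same dimension as $\xi$. Then $e^{\beta_0S}=\mathbb E_Ze^{\sqrt{2\beta_0}Z\cdot\xi}$. If $|\xi|\le N^C$, at least half of this integral comes from $|Z|\le N^{C'}$, for a suitable $C'$. Using (S.14),
$$\mathbb E[e^{\beta_0S};\,|\xi|\le N^C]\le4\det(\mathbf I-2\beta_0\Gamma_0)^{-1/2}\le4e^{\beta_0\operatorname{tr}\Gamma_0+(\beta_0^2+o(1))\Lambda}.$$
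Markov's inequality gives
$$\mathbb P\{S\ge\operatorname{tr}\Gamma_0+(2\beta_0-4\varepsilon)\Lambda\}\le e^{-(\beta_0^2-4\varepsilon\beta_0-o(1))\Lambda}+e^{-cL^4}. \tag{S.18}$$

*Step 5: from positions to networks.* Apply Lemma 3 with $\eta=L^2/\sqrt V$. The test rejects if an estimate is returned and
$$S(\hat X)>\operatorname{tr}\Gamma_0+(2\beta_0-3\varepsilon)\Lambda.$$
If $\hat X$ is accurate, the mean value theorem gives $|\Phi(\hat X_v)-\Phi(X_v')|\le\eta N^CU_1(X'_v)$, where
$$U_1(z)=e^{|z|^2/4+C|z|}\,\mathbf 1\{R_0-1\le|z|\le R_1+1\}.$$
We have $\mathbb EU_1(G)\le N^{-A/5}$ and $\|U_1\|_\infty\le V^{1/2-\varepsilon/3}$. Consider the event $V^{-1}\sum_vU_1(X_v')\le N^{-A/6}$. Under the phylogenetic model it has probability tending to one, by Markov's inequality. Under the classical model it fails with probability at most $e^{-L^4}$, by Hoeffding's inequality.

On this event, $|\xi(\hat X)-\xi(X')|\le N^{C-A/6}$. All thresholds above are at most $N^C$. For large $A$, passing between $S(\hat X)$ and $S(X')$ thus shifts them by $o(1)$.

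The power tends to one by (S.17). The size is at most the right side of (S.18) plus $e^{-cL^4}$, uniformly in $\vartheta$. Step 2 completes the proof. For $d=2,3$, taking $\varepsilon$ small in (S.15) and (S.18) gives any $c<\beta_0^2$. ∎

### Proof of Theorem 4 for $d\ge5$

Put $r=\varepsilon V^{-1/(d-2)}$ for a small fixed $\varepsilon>0$, so that $Vr^2=\varepsilon^2I_V$. Apply Lemma 3 with $\eta$ a sufficiently small constant multiple of $r$. Accuracy then implies $|\hat X_v-X_v'|\le r$ whenever either point lies in $[1,4]^d$.

Divide the $T_i$ in (1) into disjoint consecutive triples, and discard the one containing the root. A triple in which only the middle entry exceeds $1-r^2$ gives two sibling leaves with $t_{vu}>1-r^2$. These events are independent and have probability $(\beta+o(1))r^2$. With probability tending to one, there are therefore $n_0\ge\beta_0Vr^2/4$ such pairs.

Fix such a tree, with $D\le CL^2$. Call a sibling pair successful if its midpoint lies in $[2,3]^d$ and $|X'_v-X'_u|\le r$. The differences within the pairs are independent of each other and of all midpoints, because the corresponding covariances vanish. Each pair is thus successful with probability at least $q=q(d)>0$.

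The midpoints of distinct pairs containing $v$ and $v'$ have correlation at most $2t_{vv'}$. By Mehler's formula, this also bounds the covariance of their success indicators. The number of successes has variance at most $n_0(1+2D)$. It is therefore at least $k=\lceil q\beta_0Vr^2/8\rceil$ with probability tending to one.

The test rejects if $\hat X$ contains $k$ disjoint pairs in $[1,4]^d$, each at distance at most $3r$. Its power tends to one. Under the classical model, rejection with an accurate estimate requires $k$ disjoint pairs of $X'$ at distance at most $5r$. For small $\varepsilon$, this has probability at most
$$\frac{(CV^2r^d)^k}{k!}\le(C'\varepsilon^{d-2})^k\le e^{-k}.$$
An inaccurate estimate has probability at most $e^{-cVr^2}$. Both bounds have the required form. ∎

### Proof of Corollary 5

For any test with power $p$ and size $q$, data processing gives
$$\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta)\ge p\log(1/q)-\log2.$$
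For $d\ge2$, apply Theorem 4 with $\beta_0=\beta$ and compare with Theorem 2. For $d=1$, the left side is bounded, so $q\to0$ forces $p\to0$. ∎

### Proof of Proposition 6

Let $\bar P$ and $\bar Q$ be the marginal laws of the networks, and let $\bar P_b$ be their law given $b$.

For $d\ge2$, take the test of Theorem 4. For $c'<c$,
$$\bar P(\text{reject},\ \mathrm{BF}\le e^{c'I_V})\le e^{c'I_V}\bar Q(\text{reject})\to0.$$
By dominated convergence, the probability that $\beta\ge\beta_0$, $\vartheta\in\Theta$ and the test accepts tends to zero. Enlarging $\Theta$ and taking $\beta_0=1$, which is allowed by (2), gives the lower bound for $d\ge4$. For $d=2,3$, let $\beta_0$ range over a sufficiently fine and wide finite grid. For every $\varepsilon>0$, this gives $\log\mathrm{BF}\ge(\beta^2-\varepsilon)I_V$ with probability tending to one.

For the upper bounds, condition on $b$ and write
$$\log\mathrm{BF}=\log\frac{d\bar P}{d\bar P_b}+\log\frac{d\bar P_b}{d\bar Q}.$$
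The first term is bounded above in probability, by Markov's inequality. The second has a negative part of mean at most one. By convexity, its mean obeys the bounds of Theorem 2, so it is $O_P(I_V)$.

For $d=2,3$, apply the lower bound just proved with a point prior at $b$. The second term then exceeds $(\beta^2-\varepsilon)I_V$ with probability tending to one, while its mean is at most $(\beta^2+o(1))I_V$. Hence it equals $(\beta^2+o_P(1))I_V$. Integrating over $b$ gives the stated upper bounds.

Finally, $\bar P(\log\mathrm{BF}<-y)\le e^{-y}$ controls the lower tail in every dimension. ∎

### Proof of Proposition 7

Since $p_i$ is the conditional mean of $\theta_i$, the $i$th summand equals $\mathbb E(p_i-q_i)^2$. The numbers $p_i$ and $q_i$ are also the two predictive probabilities of an edge. Pinsker's inequality and the chain rule give
$$2\sum_i\mathbb E(p_i-q_i)^2\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Bern}(p_i)\,\|\,\mathrm{Bern}(q_i)\big)=\mathrm{KL}(P_{g,\vartheta}\|Q_\vartheta).$$
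Theorem 2 concludes the proof. ∎
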